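# On the cost of information access evaluation metrics: a trichotomy for structured outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Amigó and Mizzaro (2020) define evaluation metrics by two axioms, invariance and monotonicity, and leave out systems that generate text or structures. We extend their equivalence-oriented axioms to such outputs and determine the complexity of the cheapest metric that satisfies them. An output is a finite set of labelled facts about identifiers, which all lie on one of the four classical scale types. Labels come from an unbounded vocabulary and are matched exactly, and spurious facts are compared by their number. Every output format then falls into one of three cases. For text, for bags of items, and for all formats with interval or ratio identifiers, there is a polynomial-time metric. For tables with unordered rows and for overlapping clusterings, *every* metric is NP-hard, although a best alignment with the gold can be found in polynomial time. For forests and graphs with nominal or ordinal identifiers, every metric is Σ₂ᵖ-hard. Both lower bounds apply even to pairwise judges that need only recognize improvements by a constant margin. Both are tight up to polynomial advice.

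**Keywords** Evaluation · Measurement theory · Structured outputs · Axioms · Computational complexity

## 1 Introduction

Evaluation metrics are often developed by repair. A metric is proposed, someone finds two outputs that it fails to order correctly, and a corrected metric follows. For ordinary clustering this has worked: metrics that match clusters to classes miss some improvements, and metrics that count pairs detect them at little cost (Amigó et al. 2009). For overlapping clusterings and semantic graphs the repairs have continued (Rosales-Méndez and Ramírez-Cruz 2013; Opitz et al. 2020). It is natural to ask whether they can ever end in a metric that is both correct and usable.

The framework of Amigó and Mizzaro (2020) gives "correct" a meaning that does not depend on the task. One output is closer to the gold than another if every permissible relabelling of the second is equalled or bettered, on all documents at once, by a relabelling of the first. An equivalence-oriented metric must ignore relabellings and must reward strictly closer outputs. However, the framework assumes that a system assigns values to given documents. Its authors name generated text and structures as lying outside it (their Sect. 9.3).

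Our starting point is that a generating system invents its own *identifiers*, such as row numbers, word positions or node names, and that these have a scale type. Row numbers are often nominal, and word positions are ordinal. With this reading the two axioms carry over to generated outputs. We compare labels by equality, over an unbounded vocabulary, and spurious content by its amount. On partitions this gives back the original axioms.

We prove that the axioms alone then fix the computational cost of evaluation. There are three findings.

First, the scale type of the identifiers and the shape of the facts place every format in one of three cases: polynomial time, NP, or Σ₂ᵖ. The lower bounds concern all functions that satisfy the axioms, including those not yet proposed.

Second, evaluation can be harder than alignment. Two tables are aligned optimally in polynomial time, yet every metric for two-column tables with unordered rows is NP-hard. Two graphs are aligned optimally with an NP oracle, yet every metric for them is Σ₂ᵖ-hard when node names are nominal or ordinal. Ordinary clustering lies on the boundary: hardness appears as soon as a system may put a document in two clusters.

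Third, the bounds are attained. We give explicit metrics in the polynomial cases. In the other cases we convert a learning algorithm into a metric that uses the corresponding oracle and polynomial advice.

Section 2 reviews earlier work. Section 3 defines structures and closeness, and Sect. 4 states the classification. Sections 5 and 6 contain the lower and upper bounds, and Sect. 7 discusses consequences and limits. Appendix A lists the results that we take from complexity theory. All proofs are in Appendix B.

## 2 Related work

### 2.1 Axiomatics for assignments and clusterings

Amigó and Mizzaro (2020) show that their monotonicity axiom on the nominal scale amounts to homogeneity and completeness for clustering, and that pair-counting metrics satisfy it. Amigó et al. (2020) continue the programme for ordinal classification. Gösgens et al. (2021) list both monotonicity and running time among the desirable properties of clustering indices, and check them index by index.

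For overlapping clusterings, proposals include Extended BCubed (Amigó et al. 2009), its correction by Rosales-Méndez and Ramírez-Cruz (2013), and variants of mutual information (McDaid et al. 2011).

### 2.2 Metrics for text and structures

Chen et al. (2023) describe many metrics for structured prediction as normalized scores of a best matching. Examples are CEAF (Luo 2005) and Smatch (Cai and Knight 2013), and the longest common subsequence in ROUGE (Lin 2004) has the same form. Our representation of outputs is close to their sets with latent variables. They describe how particular metrics are built, whereas we ask what any metric must cost.

Smatch is known to be NP-hard. Song and Gildea (2019) gain speed by dropping the alignment, and Opitz et al. (2020) show that the resulting metric violates several principles. This leaves open whether another fast metric could be monotonic.

### 2.3 Hardness derived from axioms

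The closest result that we know is due to Gärtner et al. (2003): every graph kernel that separates non-isomorphic graphs is at least as hard as graph isomorphism. That argument gives nothing for tables or forests, where isomorphism is easy. In voting theory, Bartholdi et al. (1989) derive NP-hardness from axioms that single out one rule. Our axioms leave most pairs of outputs unordered, so there is no single rule to analyse.

We borrow several tools. Lemma 2 adapts Selman's (1979) observation that choosing the satisfiable one of two formulas suffices to decide satisfiability. The proof of Theorem 3 adapts the reduction for paths with forbidden pairs (Gabow et al. 1976). Theorem 6 uses the halving algorithm (Littlestone 1988) in the sampled form of Bshouty et al. (1996), and adds an order-preserving encoding of the learner's run. Counting common subsequences by dynamic programming is standard (Elzinga et al. 2008).

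## 3 Structures and closeness

### 3.1 Formats

**Definition 1** (*Format and structure*) A *format* is a nonempty finite list of attributes. Each attribute has an arity k ≥ 1 and is single-valued or multi-valued. A *fact* consists of an attribute, a k-tuple of real numbers called *identifiers*, and a *label* from a countably infinite vocabulary. A *structure* is a finite set of facts in which no single-valued attribute gives two labels to the same tuple.

Golds α and system outputs σ are structures, and |σ| is the number of facts in σ. Every format has one of three *shapes*:

- *Simple*: there is one attribute, and it is unary and single-valued.
- *Tabular*: all attributes are unary, and the format is not simple.
- *Relational*: some attribute has arity at least two.

The identifiers have a scale type T, with a group 𝓕_T of permissible transformations. These are all bijections of ℝ for the nominal type N, the increasing bijections for the ordinal type O, the maps ax + b for the interval type I, and the maps ax for the ratio type R, always with a > 0. We write fσ for the result of applying f to the identifiers of σ.

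A text is a simple structure with ordinal identifiers, and a bag of answers is a simple structure with nominal ones. A table with unordered rows is tabular and nominal, with one attribute per column. So is an overlapping clustering, where one multi-valued attribute gives each cluster its documents. A graph with labelled edges is relational.

### 3.2 Closeness

We treat each gold fact as a document that is either hit or missed. Spurious facts correspond to no document, so we record only how many there are.

**Definition 2** (*Closeness*) A structure ω is *value-closer* to α than ω′ if

ω ∩ α ⊇ ω′ ∩ α and |ω ∖ α| ≤ |ω′ ∖ α|.

An output σ is *closer* to α than σ′, written σ ⊑ σ′, if for every f′ ∈ 𝓕_T there is f ∈ 𝓕_T such that fσ is value-closer to α than f′σ′. It is *strictly closer*, written σ ⊏ σ′, if in addition σ′ ⊑ σ fails.

The passage from the first relation to the second is Definition 4 of Amigó and Mizzaro (2020). For a fixed gold α we put

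- Rec(σ) = {S ⊆ α : S ⊆ fσ for some f ∈ 𝓕_T}, the family of *recoverable* sets;
- u_S(σ) = max_f |fσ ∩ S|, the utility of σ to a user who needs the facts S ⊆ α;
- err(σ) = |α| + |σ| − 2u_α(σ), the number of missing and spurious facts under a best alignment.

**Lemma 1** (Closeness, recoverable sets and users)

(a) *If σ ⊑ σ′, then Rec(σ) ⊇ Rec(σ′) and err(σ) ≤ err(σ′).*

(b) *If |σ| = |σ′|, the following are equivalent: σ ⊑ σ′; Rec(σ) ⊇ Rec(σ′); u_S(σ) ≥ u_S(σ′) for every S ⊆ α.*

(c) *For partitions of a fixed set of documents, with nominal cluster identifiers, ⊑ is the nominal equivalence-oriented closeness of Amigó and Mizzaro.*

Thus, among outputs of equal size, "strictly closer" means that no user loses and some user gains. We also measure the gain.

**Definition 3** (*Margin*) If |σ| = |σ′| and σ ⊏ σ′, the *margin* of σ over σ′ is

max_{S ⊆ α} (u_S(σ) − u_S(σ′)) / |α|.

### 3.3 An example

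Let the gold be a table with the single row (Rome, Italy), and write "–" for an empty cell. Let σ have the rows (Rome, –) and (–, Italy). Let σ′ have the rows (Rome, –) and (–, Spain).

Under a best alignment each output recovers one fact, so err does not separate them. However, σ can recover either fact, while σ′ can recover only the city. Hence σ ⊏ σ′, with margin 1/2. Set-matching metrics fail the completeness axiom for clustering in the same way.

## 4 Metrics: three shapes, twelve classes

### 4.1 Metrics and judges

**Definition 4** (*Metric*) A *metric* for a format and a scale type T is a real function 𝓜(σ, α) with two properties:

- *Invariance*: 𝓜(fσ, α) = 𝓜(σ, α) for every f ∈ 𝓕_T.
- *Monotonicity*: σ ⊏ σ′ implies 𝓜(σ, α) > 𝓜(σ′, α).

Our lower bounds need much less than this.

**Definition 5** (*Judge*) Let ε ≥ 0. An *ε-judge* receives a gold and two outputs of equal size, and returns one of the outputs. If one is strictly closer with margin at least ε, it must return that one.

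A judge need not assign scores, and need not be transitive or invariant. Every metric gives an ε-judge for all ε, by comparison of scores.

In computational statements identifiers are rational and labels are strings. A judge is *hard* for a complexity class if every problem of the class can be decided in polynomial time with the judge as an oracle. A metric is hard if the comparison of its scores is.

### 4.2 The trichotomy

**Table 1** The cost of the cheapest metric in the twelve classes

| Identifiers | Simple | Tabular | Relational |
|---|---|---|---|
| N | P (bags) | **NP** (tables, overlapping clusterings) | **Σ₂ᵖ** (forests, graphs) |
| O | P (text) | P (annotated text) | **Σ₂ᵖ** (ordered forests, graphs) |
| I | P | P | P |
| R | P | P | P |

**Theorem 1** (Trichotomy) *There is an absolute constant ε > 0 such that the following holds for every format and every scale type T ∈ {N, O, I, R}.*

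(a) *If the entry of Table 1 is P, some metric is computable in polynomial time.*

(b) *If the entry is NP or Σ₂ᵖ, every ε-judge, and hence every metric, is hard for that class. Moreover, some metric is computable in polynomial time with an oracle for that class and polynomial advice.*

**Corollary 1** (Where efficient metrics exist)

(a) *In each of the three hard classes, a polynomial-time metric exists if and only if P = NP.*

(b) *In these classes there is no randomized polynomial-time ε-judge with error probability at most 1/3, unless NP ⊆ BPP.*

(c) *For relational formats with nominal or ordinal identifiers, no metric is computable in polynomial time with an NP oracle, unless the polynomial hierarchy collapses.*

## 5 Lower bounds

### 5.1 From ties to hardness

A judge is free to answer arbitrarily on incomparable outputs, and also on tied ones. A reduction must therefore produce outputs that are strictly comparable in a direction that is hard to determine. We obtain these from an easier object.

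**Definition 6** (*Probe*) Let γ ≥ 0. A *γ-probe* for a decision problem is a polynomial-time map from instances to triples (α, σ⁻, σ⁺), with α nonempty and |σ⁻| = |σ⁺|, such that:

- on no-instances, Rec(σ⁻) = Rec(σ⁺);
- on yes-instances, σ⁺ ⊏ σ⁻ with margin at least γ.

A *disjoint sum* of several golds, with one output for each, gives the parts disjoint vocabularies and places their identifiers in consecutive disjoint intervals.

**Lemma 2** (Probes and judges) *Let T be N or O, and let L be SAT or Σ₂-SAT. If L has a γ-probe, then L is decidable in polynomial time with any (γ/2)-judge as an oracle. The judge is queried only on disjoint sums of structures produced by the probe.*

### 5.2 Tables: tabular, nominal

**Theorem 2** (Two columns) *There is ε > 0 such that every ε-judge for two-column tables with unordered rows is NP-hard.*

Whether one given set is recoverable is here a bipartite matching problem. The difficulty is to notice that some set is recoverable from one table and not from the other.

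### 5.3 Overlapping clusterings: tabular, nominal

Partitions form a subclass of the tabular nominal structures on which efficient metrics exist, by Lemma 1(c) and pair counting. The smallest amount of overlap removes them, unless P = NP.

**Theorem 3** (Two clusters per document) *Every 0-judge for overlapping clusterings, and hence every metric, is NP-hard. This holds even when the gold is a partition into classes of at most three documents and each output puts every document in one or two clusters.*

### 5.4 Forests: relational, nominal and ordinal

**Theorem 4** (Forests) *There is ε > 0 such that every ε-judge for directed graphs with labelled edges and nominal or ordinal identifiers is Σ₂ᵖ-hard. This holds even when the underlying undirected graphs of the gold and both outputs are forests.*

## 6 Upper bounds

### 6.1 Repairing the best alignment

By Lemma 1(a), err never orders two comparable outputs the wrong way round. Only its ties need repair. Call a score K(σ, α) *faithful* if, for each α, it depends only on Rec(σ) and strictly increases when this family strictly grows.

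**Lemma 3** (Faithful scores give metrics) *If K is faithful, then K − err is a metric.*

The scores constructed below are nonnegative. Replacing K by K/(1 + K) therefore gives a metric that keeps every strict verdict of err and only breaks ties.

### 6.2 The polynomial classes

**Theorem 5** (Polynomial-time metrics) *In each class marked P in Table 1, both err and some faithful score are computable in polynomial time.*

For text there is a simple choice. Let the gold be a₁…a_p and the output b₁…b_q. Let next(j, a) be the least j′ > j with b_{j′} = a, or ∞ if there is none. Put C(i, ∞) = 0 and, for finite j,

C(p, j) = 1, C(i − 1, j) = C(i, j) + C(i, next(j, a_i)).

The recurrence counts sets of gold positions according to whether they contain position i, so C(0, 0) = |Rec(σ)|. The faithful score 2⁻ᵖC(0, 0) is the probability that a uniformly random subset of the gold words appears in the output in the right order.

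### 6.3 The hard classes

The score |Rec(σ)| is faithful in every class, but it counts an exponentially large family. The next theorem shows that counting can be avoided.

**Theorem 6** (Metrics at the optimal level) *Some metric is computable in polynomial time with polynomial advice and*

(a) *an NP oracle, for tabular formats with nominal identifiers;*

(b) *a Σ₂ᵖ oracle, for relational formats with nominal or ordinal identifiers.*

*If P = NP, these classes have polynomial-time metrics without advice.*

The proof lets a learner identify Rec(σ) from a short sequence of counterexamples. It writes each counterexample as a digit, in such a way that larger families give larger numbers. The advice is a list of hash functions, which can be drawn at random once and then fixed.

## 7 Conclusions and future work

### 7.1 Summary

Giving a scale type to the identifiers of an output extends the equivalence-oriented axioms to text, tables and graphs. Metrics exist in all twelve resulting classes. In nine of them there is a polynomial-time metric. In the other three every metric is hard, for NP in one case and for Σ₂ᵖ in two, and these levels are attained up to advice.

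### 7.2 Practical consequences

A task designer can read from Table 1 whether efficiency and monotonicity are compatible. For text they are, and Sect. 6.2 gives a metric.

For unordered tables and overlapping clusterings they are not, unless P = NP. Every polynomial-time correction of Extended BCubed or of a row-matching score will then have a further counterexample. For graphs, polynomially many calls to an integer programming solver do not suffice, unless the polynomial hierarchy collapses. Corollary 1(b) also covers learned pairwise judges that run in polynomial time.

In these cases a designer can restrict the outputs, as ordinary clustering does, or accept some unjustified ties, as err does. For tables, one can also make the order of the rows meaningful.

### 7.3 Limits of this study and future developments

The lower bounds concern the worst case and use an unbounded vocabulary. They do not say how often a given metric fails on real outputs, and the constant ε is small. The metric of Theorem 6 serves to locate the complexity and is not proposed for use.

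Comparing spurious facts by number is a modelling choice, and it matters. If Definition 2 required inclusion between the sets of spurious facts, then err itself would separate all strictly comparable outputs. That variant, however, would not reproduce the clustering axiom. For the gold {1234}, err ties {12 | 34} with {12 | 3 | 4}, and completeness requires the first to win.

We have not classified formats that mix identifiers of different scale types, or that give partial credit to similar labels. It would also be useful to know which subclasses of the hard formats, besides partitions, admit efficient metrics.

## Appendix A: Complexity theory

SAT is NP-complete. Σ₂-SAT asks whether a sentence ∃x∀y θ(x, y) is true, where θ is a Boolean formula, and it is complete for Σ₂ᵖ = NP^NP. *Polynomial advice* is a string of polynomial length that depends only on the length of the input.

We use three published results. In the first two, δ > 0 and B ≥ 3 are absolute constants. A *bounded formula* is a nonempty CNF formula with one to three literals per clause, in which each variable occurs at most B times.

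**Fact A.1** (Arora et al. 1998; Papadimitriou and Yannakakis 1991) A formula φ can be mapped in polynomial time to a bounded formula ψ with the following properties. If φ is satisfiable, so is ψ. Otherwise every assignment falsifies at least a fraction δ of the clauses of ψ.

**Fact A.2** (Haviv et al. 2007) A Σ₂-SAT instance can be mapped in polynomial time to a bounded formula ψ(x, y) with the following properties. On no-instances, for every x some y satisfies ψ. On yes-instances, for some x every y falsifies at least a fraction δ of the clauses.

**Fact A.3** (Stockmeyer 1985) The number of witnesses of a polynomial-time relation can be approximated within a factor 2 in deterministic polynomial time with a Σ₂ᵖ oracle.

## Appendix B: Proofs

For T = N, an *embedding* of S ⊆ α in σ is an injective map on the identifiers of S that sends each fact of S to a fact of σ. For T = O the map must also be increasing. Finite maps of these kinds extend to permissible transformations, so S is recoverable exactly when it has an embedding.

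### Proof of Lemma 1

(a) Let S ⊆ f′σ′ ∩ α. The transformation f given by Definition 2 satisfies S ⊆ fσ, so S ∈ Rec(σ). Also, fσ has no more missing facts and no more spurious facts than f′σ′. Choosing f′ to be a best alignment gives the claim on err.

(b) Suppose that Rec(σ) ⊇ Rec(σ′), and fix f′. Some f satisfies fσ ∩ α ⊇ f′σ′ ∩ α. Since the sizes are equal, fσ has no more spurious facts than f′σ′. Together with (a), this proves the first equivalence. For the second, u_S(σ) is the size of a largest recoverable subset of S, and S is recoverable exactly when u_S(σ) = |S|.

(c) An assignment ω of cluster identifiers to documents is the structure with one fact per document d, having identifier ω(d) and label d. Then ω ∩ α corresponds to {d : ω(d) = α(d)}. Nominal value-closeness in Amigó and Mizzaro's sense says that ω is right wherever ω′ is right. This is our inclusion, and the condition on spurious facts follows from it because the sizes are equal. ∎

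### Proof of Lemma 2

In a disjoint sum, an embedding sends each part of the gold into the corresponding part of the output, because the vocabularies are disjoint. Conversely, embeddings of the parts combine into an embedding of the whole. So a set is recoverable exactly when each of its parts is, and utilities add over the parts.

Given two instances φ₀ and φ₁, let (α_i, σ_i⁻, σ_i⁺) be the probe of φ_i, and put n_i = |α_i|. Let α be the disjoint sum of n₁ copies of α₀ and n₀ copies of α₁. Let τ_i be the output that uses σ_i⁺ on the copies of α_i and σ_{1−i}⁻ on the other copies. Then |τ₀| = |τ₁| and |α| = 2n₀n₁.

Suppose that φ_i ∈ L and φ_{1−i} ∉ L. The two outputs have the same recoverable sets on the copies of α_{1−i}. On each copy of α_i, the output τ_i has more recoverable sets, and some user gains at least γn_i. By Lemma 1(b), τ_i is strictly closer, with margin at least γ/2, so the judge returns it. We can therefore *select*, from any two instances, one that is in L if either is.

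Given φ, select between the two instances obtained by fixing its first existential variable to 0 and to 1. Repeat until all existential variables are fixed, say to x*. The final instance is in L exactly when φ is.

For SAT we now evaluate the formula. For Σ₂-SAT it remains to decide ∀y θ(x*, y). Its negation ∃y ¬θ(x*, y) is a Σ₂-SAT instance without universal variables. A second run of the procedure, followed by an evaluation, decides it. ∎

### Proof of Theorem 2

We construct a probe for SAT.

*The graph.* Let ψ be given by Fact A.1, with m clauses. Following Karp (1972), let G have one vertex for each occurrence of a literal. Two occurrences are adjacent, written v ∼ w, if they lie in the same clause or are complementary. The graph has r ≤ 3m vertices, and its degrees satisfy d_v ≤ B + 1.

Its independence number a(G) is the largest number of clauses that can be satisfied together. Put k = ⌊(1 − δ)m⌋. Then a(G) ≤ k on no-instances, and a(G) ≥ k + δm on yes-instances.

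*The tables.* The first column uses a label v for each vertex. The second uses a label v′ for each vertex and one further label s.

- The gold has a row (v, w′) for each ordered pair with v ∼ w. It also has the rows (v, –) and (–, v′) for each v, and r − k rows (–, s).
- For each v, the output σ⁻ has the rows (v, s) and (v, v′), together with d_v rows (v, –) and d_v rows (–, v′).
- The output σ⁺ has one row for each gold fact, containing only that entry.

Pad the smaller output with one-entry rows carrying a label absent from the gold, so that the sizes agree. Note that |α| ≤ (2B + 5)r ≤ 12Bm.

*Recoverable sets.* Call S ⊆ α *thin* if it contains at most one fact from each gold row. The recoverable sets of σ⁺ are exactly the thin sets. No row of σ⁻ agrees with a gold row in two entries, so its recoverable sets are thin too. A thin set is recoverable from σ⁻ exactly when its facts can be matched to distinct rows carrying their labels.

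For a set U of labels among v, v′ and s, let g(U) be the number of gold rows containing a label of U. Let e(U) be the corresponding number for σ⁻. Let x_v, y_v and z be the indicators of v, v′ and s in U. Then

g(U) = Σ_v Σ_{w∼v} (x_v + y_w − x_v y_w) + Σ_v (x_v + y_v) + (r − k)z,

e(U) = Σ_v [(x_v + z − x_v z) + (x_v + y_v − x_v y_v) + d_v(x_v + y_v)].

Subtracting gives

g(U) − e(U) = Σ_v x_v (z + y_v − 1 − Σ_{w∼v} y_w) − kz. (1)

If z = 0, no term is positive. If z = 1, the term of v is at most 1. It equals 1 only if y_v = 1 and y_w = 0 for all neighbours w, so the vertices with a positive term form an independent set. Conversely, for an independent set J, the set U = {s} ∪ {v, v′ : v ∈ J} gives the value |J| − k. Hence the maximum of (1) is max(0, a(G) − k).

*No-instances.* Here g(U) ≤ e(U) for all U. Let S be thin, and let S′ ⊆ S have label set U. Then |S′| ≤ g(U) ≤ e(U), and e(U) is the number of rows available to S′. By Hall's theorem, S is recoverable from σ⁻. So Rec(σ⁻) = Rec(σ⁺).

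*Yes-instances.* Take U with g(U) − e(U) ≥ δm. Form S by choosing one fact with a label in U from each gold row that has one. Then u_S(σ⁺) = g(U). Each row of σ⁻ recovers at most one fact of S, and must carry a label of U to do so. Thus u_S(σ⁻) ≤ e(U), and the margin is at least δ/(12B).

Lemma 2 now gives the theorem with ε = δ/(24B). ∎

### Proof of Theorem 3

We construct a 0-probe for SAT. We may assume that the formula is a conjunction of m ≥ 1 clauses with one to three literals each.

*A coloured graph.* Take junction vertices J₀, …, J_m. For each occurrence o of a literal in clause i, join J_{i−1} to J_i by a path with new interior vertices. Its edges are, in order:

- an edge with a colour of its own;
- an edge of colour i;
- an edge of colour {o, ō} for each occurrence ō of the complementary literal;
- another edge with a colour of its own.

Call a set *rainbow* if it repeats no colour. The graph has three properties.

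1. Edges of the same colour share no vertex.
2. Every cycle consists of two paths of one clause i, and so repeats colour i. Hence rainbow edge sets are forests.
3. A path from J₀ to J_m chooses one occurrence per clause, and is rainbow exactly when no two chosen occurrences are complementary. Hence such a rainbow path exists exactly when the formula is satisfiable.

*The clusterings.* The documents are the edges and two further documents d₀ and d₁, each with a colour of its own. The gold classes are the colour classes, which have at most three elements.

The output σ⁻ has one cluster per vertex, containing the incident edges. In addition, d₀ lies in the cluster of J₀ and d₁ in that of J_m. The output σ⁺ is obtained by moving d₀ to a new cluster. The sizes are equal, and every document lies in one or two clusters.

*Recoverable sets.* Identify gold facts with documents. By property 1, a set is recoverable from either output exactly when it is rainbow and its documents can be assigned to distinct clusters containing them.

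Let S be rainbow. By property 2 its edges form a forest. We may root each tree anywhere and assign each edge to its endpoint farther from the root, which leaves the roots unused. Choosing J_m as a root shows that S is recoverable from σ⁺.

The same argument works for σ⁻, with J₀ or J_m or both as roots, unless S contains d₀, d₁ and a path from J₀ to J_m. If it does, and the path has t edges, then t + 2 documents compete for t + 1 clusters, so S is not recoverable.

Thus Rec(σ⁻) ⊆ Rec(σ⁺), and by property 3 the inclusion is strict exactly when the formula is satisfiable. Disjoint sums preserve the restrictions in the statement, so Lemma 2 applies. ∎

### Proof of Theorem 4

We construct a probe for Σ₂-SAT that works for both scale types. Let ψ(x, y) be given by Fact A.2, with m clauses, and discard variables that do not occur. Below, z denotes a variable, c a clause, and o and e occurrences of literals.

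*The gold.* There is a node for each variable and for each clause. For each occurrence o of z in c, add two leaves and two edges: z → l_o with label o, and c → t_o with label o′. For each variable z of x and each b ∈ {0, 1}, add a leaf and an edge z → r_{z,b} with label (z, b). The gold is a union of stars and has at most 12m edges.

*The outputs.* The output σ⁻ has two copies z⁰ and z¹ of each variable. It has one copy cᵉ of each clause for each occurrence e in that clause. Its edges are as follows.

- For each occurrence o of z and each b, there is an edge with label o from zᵇ. It ends at T_o if z = b makes the literal true, and at F_o otherwise.
- For occurrences o and e in c, there is an edge with label o′ from cᵉ. It ends at a private leaf p_{o,e} if o ≠ e, and at F_o if o = e.
- For each variable z of x and each b, there is an edge zᵇ → r_{z,b} with label (z, b).

The output σ⁺ is the same, except that each edge cᵉ → F_e is redirected to a private leaf p_{e,e}. The sizes are equal.

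Both outputs are forests. Indeed, delete the nodes T_o, p_{o,e} and r_{z,b}, then the nodes cᵉ, then the nodes F_o. Each node has degree at most one when it is deleted, and no edge remains.

*The order.* In the gold, list the variables, then the clauses, then the pairs l_o < t_o one occurrence at a time, then the nodes r_{z,b}. In the outputs use the same list, with each variable and clause replaced by its copies. Replace each pair l_o < t_o by T_o < F_o followed by the leaves p_{o,e}.

*Recoverable sets.* For an assignment ξ to x, let S_ξ consist of all gold edges with labels o or o′, together with the edges labelled (z, ξ_z). No output node has edges with both labels (z, 0) and (z, 1). So every set recoverable from either output is contained in some S_ξ.

Extend ξ to an assignment η of all variables, and choose an occurrence e(c) in each clause. Map z to its copy indexed by η_z, map c to its copy indexed by e(c), and let each leaf follow the edge with its label.

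In σ⁺ this is always an increasing embedding of S_ξ. So Rec(σ⁺) consists of all subsets of the sets S_ξ, and it contains Rec(σ⁻). In σ⁻ the map is an increasing embedding provided that every e(c) is true under η, because then l_{e(c)} and t_{e(c)} go to T_{e(c)} < F_{e(c)}.

*No-instances.* Every ξ extends to a satisfying assignment. Hence every S_ξ is recoverable from σ⁻, and Rec(σ⁻) = Rec(σ⁺).

*Yes-instances.* Take ξ such that every extension falsifies at least δm clauses. Let g be any injective embedding in σ⁻ of a set S′ ⊆ S_ξ. Extend ξ to η by putting η_z = b for each variable z of y with g(z) = zᵇ, and arbitrarily where g is undefined.

Call a clause *intact* if S′ contains the edges labelled o and o′ for all its occurrences, and the edges labelled (z, ξ_z) for all its variables from x. Let c be intact. Then g(c) = cᵉ for some e, so g(t_e) = F_e. By injectivity, g(l_e) = T_e. The variable z of e is mapped to its copy indexed by η_z, so e is true under η.

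Thus η satisfies every intact clause. Each edge of S_ξ ∖ S′ prevents at most B clauses from being intact, so |S_ξ ∖ S′| ≥ δm/B. Since σ⁺ recovers all of S_ξ, the margin is at least δ/(12B).

Lemma 2 gives the theorem with ε = δ/(24B). ∎

### Proof of Lemma 3

Since 𝓕_T is a group, Rec(σ) and err(σ) are invariant.

Let σ ⊏ σ′. By Lemma 1(a), Rec(σ) ⊇ Rec(σ′) and err(σ) ≤ err(σ′). If the inclusion is strict, then K is strictly larger for σ, and we are done.

Otherwise K and u_α agree on the two outputs, so |σ| ≤ |σ′|. Equal sizes would give σ′ ⊑ σ by Lemma 1(b). Hence |σ| < |σ′| and err(σ) < err(σ′). ∎

### Proof of Theorem 5

Put n = |α|. A *down-set* is a family closed under taking subsets. For a down-set 𝒟 on at most n points, let

w(𝒟) = Σ 2^{n|S|},

where S ranges over the maximal members of 𝒟. The empty family has weight 0.

The function w is strictly increasing. Let 𝒟 ⊊ 𝒟′, and call a maximal member of 𝒟′ *new* if it is not in 𝒟. There is at least one new member. Every maximal member of 𝒟 either remains maximal or is a proper subset of a new member. A new member has fewer than 2ⁿ proper subsets, each with at most 2⁻ⁿ times its weight. So the weight gained exceeds the weight lost.

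*Simple formats, T = N.* For each label, take the smaller of its multiplicities in σ and in α. A subset of α is recoverable exactly when it uses each label at most that many times. The sum of these numbers is therefore faithful. It equals u_α(σ), so it also gives err.

*Any format, T = I or R.* For T = I, list the permissible maps that send two output identifiers to two gold identifiers, and the translations that send one output identifier to a gold identifier. For T = R, list the permissible maps that send a nonzero output identifier to a gold identifier. In both cases add the identity. The list has polynomial length.

For any f ∈ 𝓕_T, some listed map agrees with f on all the output identifiers that f sends to gold identifiers. Hence Rec(σ) is the down-set generated by the sets fσ ∩ α with f in the list. From these sets we compute err and the faithful score w(Rec(σ)).

*Unary attributes, T = O.* Number the gold identifiers 1, …, p and the output identifiers 1, …, q in increasing order. Let A_i and B_j be the sets of attribute–label pairs that they carry. Then u_α(σ) is the largest weight of an increasing matching with weights |A_i ∩ B_j|, which the usual dynamic program computes.

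A subset of α is a tuple (P₁, …, P_p) with P_i ⊆ A_i. Let 𝒟 be a down-set of tuples (P_{i+1}, …, P_p). Write 𝒟|P for the down-set of tails of those tuples that begin with P. Let V_p(𝒟) be 1 if 𝒟 is nonempty and 0 otherwise. For i < p put

V_i(𝒟) = Σ_{v≥1} w({P ⊆ A_{i+1} : V_{i+1}(𝒟|P) ≥ v}). (2)

By downward induction, V_i is integer-valued, vanishes on the empty family, and is strictly increasing. Indeed, 𝒟|P shrinks as P grows, so the arguments of w are down-sets. Strictly enlarging 𝒟 shrinks none of these arguments and strictly enlarges at least one. Hence V₀(Rec(σ)) is faithful.

To compute it, let 𝒟_{i,j} consist of the tuples (P_{i+1}, …, P_p) that embed using only output identifiers greater than j. Thus Rec(σ) = 𝒟_{0,0}. Write V_{i,j} = V_i(𝒟_{i,j}), which is nonincreasing in j.

We have 𝒟_{i,j}|∅ = 𝒟_{i+1,j}. For P ≠ ∅ it is best to use the earliest suitable identifier. So 𝒟_{i,j}|P = 𝒟_{i+1,j′} for the least j′ > j with P ⊆ B_{j′}, and it is empty if there is no such j′.

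It follows that the argument of w in (2) is empty for v > V_{i+1,j}. For the other values of v, it is generated by ∅ and by the sets A_{i+1} ∩ B_{j′} with j′ > j and V_{i+1,j′} ≥ v. These values of v fall into at most q + 1 intervals on which the argument is constant. All numbers have O(n³) bits, so the values V_{i,j} are computable in polynomial time. ∎

### Proof of Theorem 6

The *membership problem* asks whether S ∈ Rec(τ), given α, τ and S. In case (a) it is a bipartite matching problem, and so is in P. In case (b) it is in NP. In both cases the stated oracle decides existential statements about polynomial-time computations that use membership tests. It also computes err, by binary search. By Lemma 3 it remains to compute a faithful score.

List the n facts of α in sorted order, so that each S ⊆ α has a binary number #S with 0 ≤ #S < 2ⁿ.

*The procedure.* It runs in stages s = s₀, s₀ + 1, …, where s₀ ≥ n is the length of the encoding of α. At stage s the *candidates* are the outputs with encodings of length at most s. We regard them as distinct elements of the field with Q = 2^{s+1} elements. The advice for this stage is a list h₁, …, h_t of affine maps of the field, with t odd. Their values are read as integers from 0 to Q − 1.

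Each stage starts with an empty list E of membership answers. Let W(E) be the set of candidates consistent with E. While W(E) is nonempty, perform the following round.

1. For each i, let τ_i ∈ W(E) minimize h_i, with ties broken by the smallest encoding. Let H be the family of sets that are recoverable from a majority of τ₁, …, τ_t.
2. If H = Rec(σ), write the digit 2ⁿ and halt.
3. Otherwise let S be the set with the least number on which H and Rec(σ) differ. Write the digit #S if S ∈ H, and the digit 2^{n+1} − #S if S ∉ H. Add to E the correct answer for S.

When W(E) is empty, the next stage begins. If the digits written are d₁, d₂, …, put

K(σ, α) = Σ_i d_i (2^{n+1} + 1)^{−i}.

A round takes polynomial time with the oracle, since the τ_i and the set S can be found by binary search.

*The advice.* Call the advice for stage s *good* if the following holds for every gold of encoding length at most s, every list E of at most 64(s + 1) answers with W(E) nonempty, and every S:

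the answer of H on S is shared by more than 1/64 of W(E). (3)

Draw the h_i independently and uniformly, so that each has pairwise independent uniform values. Fix α, E and S, and write W = W(E). At most one of the two answers is *rare*, meaning that it is shared by at most 1/64 of W. If no answer is rare, (3) holds. If |W| < 64, no candidate gives a rare answer, and again (3) holds.

Otherwise put θ = ⌈8Q/|W|⌉. A given candidate has h_i < θ with probability between 8/|W| and 9/|W|. By Chebyshev's inequality, the probability that no member of W falls below θ is at most 1/8. The probability that some member with the rare answer does is at most 9/64. Hence τ_i gives the rare answer with probability less than 1/3.

By Hoeffding's inequality, (3) fails with probability at most e^{−t/18}. There are 2^{O(s²)} triples (α, E, S). So some t = O(s²) makes the advice good except with probability 2^{−s−7}. Fix good advice for every stage.

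*Running time.* In step 3 the answer of H on S is wrong. By (3), the round removes more than 1/64 of W(E). There are fewer than 2^{s+1} candidates, so stage s lasts at most 64(s + 1) rounds.

Once s is at least the encoding length of σ, the output σ itself always belongs to W(E). That stage cannot end with W(E) empty, so the procedure halts there at the latest. The total time and the advice used are polynomial.

*Faithfulness.* The run depends on σ only through Rec(σ). Suppose that Rec(σ′) ⊊ Rec(σ). A digit determines what is added to E, so the two runs are in the same state as long as their digits agree. They cannot halt together in the same state, because their families differ. So there is a first round in which they write different digits, d′ and d, from the same H.

Let S be the set with the least number on which at least one of the two families differs from H. Only one differs there, since otherwise d = d′. Hence S ∈ Rec(σ) ∖ Rec(σ′).

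- If S ∈ H, then d′ = #S. The family Rec(σ) first differs from H later or never, so d > #S.
- If S ∉ H, then d = 2^{n+1} − #S. The family Rec(σ′) first differs from H later or never, so d′ < d.

Both digit sequences are finite, and all digits are smaller than the base. Therefore K(σ, α) > K(σ′, α).

*The case P = NP.* The polynomial hierarchy now equals P, and in particular membership is in P. By Fact A.3 we can estimate in polynomial time, within a factor 2, how many members of W(E) give each answer on S. In step 1, let H give the answer with the larger estimate, with a fixed rule for ties. That answer is shared by at least 1/5 of W(E), so (3) holds without advice. The rest of the proof is unchanged, and all oracle calls take polynomial time. ∎

### Proof of Theorem 1

Part (a) follows from Theorem 5 and Lemma 3. The upper bounds in (b) are Theorem 6.

A tabular format has either two unary attributes or one multi-valued unary attribute. In the first case it contains the tables in the proof of Theorem 2. In the second case we store both entries of a row in the one attribute. This does not change the recoverable sets, because the two columns use disjoint labels.

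A relational format contains the graphs in the proof of Theorem 4. We write an edge p → q as a fact on the tuple (p, q, …, q), and no tuple receives two labels.

The lower bounds follow, with ε = δ/(24B). ∎

### Proof of Corollary 1

Part (a) follows from Theorem 1(b) and the last statement of Theorem 6.

For (b), the reduction of Lemma 2 makes polynomially many queries and needs correct answers only where Definition 5 prescribes them. Repeating each query and taking the majority therefore puts SAT in BPP.

For (c), such a metric would give Σ₂ᵖ ⊆ P^NP, and the hierarchy would collapse to P^NP. ∎
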